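\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q_n}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{Sharp rates for fiducial deconvolution of finite mixtures: Poisson data and a fixed number of binomial trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CH} constructed a fiducial distribution for the mixing distribution of discrete data and asked for its rate of convergence outside a root-$n$ regime. We find such rates for Poisson data and for binomial data with a fixed number $m\ge2$ of trials, when the mixing distribution is supported on a compact interval in the interior of the parameter space. Suppose it has at most $k$ atoms, with $2k\le m$ in the binomial case. At a fixed truth, the fiducial distribution replaces each atom by a Student $t_3$ distribution with scale of order $n^{-1/7}$, and the Wasserstein error has exactly this order. In the worst case, the Wasserstein rate is exactly $n^{-1/(8k-1)}$. With no restriction on the number of atoms, the worst-case total variation rate for the marginal distribution is exactly $n^{-2k/(8k-1)}$, $k=\lfloor m/2\rfloor$, for binomial data, and is $n^{-1/4-o(1)}$ for Poisson data. These rates hold for every selection between the fiducial bounds, and each is polynomially slower than that of a minimum distance estimator.
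\end{abstract}

\noindent{\bf keywords} Fiducial inference, Empirical Bayes, Finite mixtures, Nonparametric deconvolution, Rates of convergence

\section{Introduction}\label{sec:intro}

\citet{CH} gave a fiducial solution to the deconvolution problem of \citet{Efron}. In this problem $\Theta_1,\ldots,\Theta_n$ are drawn independently from an unknown distribution $F_0$, and one sees only counts $X_i$ with known conditional mass functions $g_{\Theta_i}$. The data are therefore a sample from $p_0=p_{F_0}$, where
\[
p_F(x)=\int g_\theta(x)\,dF(\theta).
\]
Following the recipe of \citet{Hannig}, Cui and Hannig invert the data generating equation and obtain a random set of distribution functions, whose law is the generalized fiducial distribution (GFD). The method needs neither a prior nor a tuning parameter.

Their main theorem is a root-$n$ Bernstein--von Mises theorem for binomial data. It requires a bounded mixing density and more than $n^4$ trials per observation, and they list the study of other rates as an open problem. For a fixed number of trials and for Poisson data, they observe that the fiducial probability that the random set contains $F$ is proportional to the likelihood of $F$. One might then hope that the GFD converges about as fast as likelihood methods.

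The rates of competing methods are well understood. For strongly identifiable mixtures with at most $k$ atoms, the minimax Wasserstein rate is $n^{-1/(4k-2)}$ \citep{HK}; see also \citet{WY}. The nonparametric maximum likelihood estimator adapts to finite support in Gaussian and Poisson mixtures \citep{ZV}, and \citet{Ascolani} obtains nearly parametric pointwise rates for Dirichlet process mixtures. For Poisson data and compactly supported $F_0$, the minimax empirical Bayes regret per observation has order $n^{-1}(\log n/\log\log n)^2$ \citep{PW}.

Much less is known on the fiducial side. The GFD weights a family of random intervals by the number of orderings compatible with it. For i.i.d.\ intervals, \citet{Nicolay} and \citet{Loots} recently found the exponential growth rate of this number, and Loots identified it with a maximized log-likelihood. We know of no earlier rate of convergence for the GFD of \citet{CH} with Poisson data or a fixed number of trials.

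We show that the rate is decided by a correction to the log-likelihood of order at most $\sqrt n$, which rewards $F$ for being spread out. Its effect at a finite mixture is to turn every atom into a $t_3$ distribution of width $n^{-1/7}$. Table~\ref{tab} collects the rates. In the binomial model with $m$ trials, a distribution on $(0,1)$ is identifiable exactly when it has at most $m/2$ atoms \citep{KS}. Thus, for fixed $m$, the first row gives the rate of the GFD at every identifiable mixing distribution on $(0,1)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline
Mixing distribution & Loss & GFD & Minimum distance\\
\hline
Fixed, $k$ atoms & Wasserstein & $n^{-1/7}$ & $O(n^{-1/4})$\\
Fixed, $k$ atoms & Marginal & $n^{-2/7}$ & $O(n^{-1/2})$\\
Worst case, $\le k$ atoms & Wasserstein & $n^{-1/(8k-1)}$ & $O(n^{-1/(4k)})$\\
Worst case, $\le k$ atoms & Marginal & $n^{-2k/(8k-1)}$ & $O(n^{-1/2})$\\
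Worst case, binomial & Marginal & $n^{-2k/(8k-1)}$, $k=\lfloor m/2\rfloor$ & $O(n^{-1/2})$\\
Worst case, Poisson & Marginal & $n^{-1/4-o(1)}$ & $O(n^{-1/2})$\\
\hline
\end{tabular}
\caption{Rates in probability under Assumption~\ref{as}, with $2k\le m$ for binomial data. ``Marginal'' is the total variation distance between $p_F$ and $p_0$. Each GFD entry is both an upper and a lower bound.}\label{tab}
\end{table}

Section~\ref{sec:method} recalls the GFD and derives the density of its upper bound. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} lists open questions. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Data generating equation}

We treat two models together. In the binomial model, $g_\theta$ is $\mathrm{Bin}(m,\theta)$, the parameter space is $\cS=[0,1]$, and we put $\kappa=m$. In the Poisson model, $g_\theta$ is $\mathrm{Poi}(\theta)$, $\cS=[0,\infty)$ and $\kappa=1$. Let $G(\cdot,\theta)$ be the distribution function of $g_\theta$. The data generating equation of \citet{CH} is
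\[
X_i=G^{-1}(U_i,\Theta_i),\qquad \Theta_i=F_0^{-1}(W_i),
\]
with independent standard uniform $U_i$ and $W_i$. Put $G^*(x,u)=\sup\{\theta\in\cS:G(x,\theta)\ge u\}$, with $\sup\emptyset=-\infty$, and
\[
L_i=G^*(X_i-1,U_i^\star),\qquad R_i=G^*(X_i,U_i^\star).
\]
Given the data, the fiducial variables $(U_i^\star,W_i^\star)_{i\le n}$ are uniformly distributed on the subset of $(0,1)^{2n}$ where
\begin{equation}\label{eq:constraint}
R_i\le L_j\quad\text{implies}\quad W_i^\star<W_j^\star .
\end{equation}
The upper and lower fiducial bounds are
\[
F^U(\theta)=\min\{W_i^\star:L_i>\theta\},\qquad F^L(\theta)=\max\{W_i^\star:R_i\le\theta\},
\]
with $\min\emptyset=1$ and $\max\emptyset=0$. The fiducial set $\cQ$ consists of the distribution functions $F$ on $\cS$ with $F^L\le F\le F^U$. The point estimator $\widehat F(\theta)$ is the median of the equal mixture of the fiducial laws of $F^L(\theta)$ and $F^U(\theta)$. We take the largest median, which makes $\widehat F$ a distribution function.

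\subsection{The density of the upper fiducial bound}\label{sec:density}

Let $\xi(w)=\max(\{0\}\cup\{L_j:W_j^\star\le w\})$. Up to a null set, \eqref{eq:constraint} says that $\xi(W_i^\star)<R_i$ for all $i$. Call $i$ a \emph{record} if $\xi$ jumps at $W_i^\star$. Let $K$ be the number of records, and let $0<t_1<\cdots<t_K$ and $0<w_1<\cdots<w_K<1$ be their values of $L_i$ and $W_i^\star$. Then $F^U$ is the distribution
\begin{equation}\label{eq:step}
F=w_1\delta_0+\sum_{l=1}^K(w_{l+1}-w_l)\delta_{t_l},\qquad w_{K+1}=1,
\end{equation}
and $\xi$ is its quantile function almost everywhere. Let $\Lambda$ be the measure on distributions of this form that is Lebesgue measure in $(t,w)$ for each $K\ge0$.

Consider the pairs $(U_i^\star,W_i^\star)$ before conditioning on \eqref{eq:constraint}. If $X_i=x\ge1$, then $L_i$ has density
\[
\ell_\theta(x)=-\partial_\theta G(x-1,\theta)=xg_\theta(x)/\theta .
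\]
Setting $\ell_\theta(0)=0$, we have $\sum_x\ell_\theta(x)=\kappa$. A given list of indices and values is the list of records, and \eqref{eq:constraint} holds, exactly when every other index satisfies
\begin{equation}\label{eq:nonrecord}
L_i\le \xi(W_i^\star)<R_i,
\end{equation}
where $\xi$ is computed from the list. These events are independent, with probabilities $\int_0^1g_{\xi(w)}(X_i)\,dw=p_F(X_i)$. After division by the constant $\prod_ip_0(X_i)$, the fiducial density of $F^U$ with respect to $\Lambda$ is therefore proportional to
\begin{equation}\label{eq:D}
D(F)=\sum_{\substack{i_1,\ldots,i_K\\ \text{distinct}}}\ \prod_{l=1}^K\frac{\ell_{t_l}(X_{i_l})}{p_0(X_{i_l})}\prod_{i\notin\{i_1,\ldots,i_K\}}\frac{p_F(X_i)}{p_0(X_i)} .
\end{equation}
We write $Z(\cA)=\int_\cA D\,d\Lambda$ and $Z=\int D\,d\Lambda$. The fiducial probability of $\{F^U\in\cA\}$ is $Z(\cA)/Z$.

Cutting an ordering of intervals at its records is a known device. It appears in \citet[Theorem~3.1]{Loots}, who traces it to Vandal's 1998 thesis, and in \citet[Proposition~5]{Nicolay}.

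\subsection{Illustration with a homogeneous population}\label{sec:illustration}

The following heuristic explains the exponent $1/7$; the proofs do not rely on it. When $p_F$ is near $p_0$, the sum in \eqref{eq:D} is roughly $(n\kappa)^K$ times the likelihood ratio. The measure $(n\kappa)^Kd\Lambda$ gives mass about $\exp(2\sqrt{n\kappa}\int\sqrt f)$ to a neighborhood of a distribution with density $f$. This functional is familiar from the study of increasing subsequences \citep{DZ}. So the GFD should concentrate near the maximizer of
\[
\sum_{i=1}^n\log p_F(X_i)+2\sqrt{n\kappa}\int\sqrt f .
\]

Let $F_0$ be a point mass. Spreading it over a width $s$, with the mean unchanged, costs about $ns^4$ in the first term and gains about $\sqrt{ns}$ in the second. The two balance at $s=n^{-1/7}$. Among densities with given mean and variance, $\int\sqrt f$ is largest when $f^{-1/2}$ is a quadratic, that is, for a $t_3$ density.

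\section{Theoretical results}\label{sec:theory}

\begin{assumption}\label{as}
The model is Poisson, or binomial with the same fixed number $m\ge2$ of trials for all observations. The distribution $F_0$ is supported on $[a,b]$, where $0<a<b<T<\infty$ are fixed and $T=1$ in the binomial model. Unless it is called fixed, $F_0$ may depend on $n$.
\end{assumption}

We use the two losses
\[
\cW(F,F_0)=\int_0^T|F(\theta)-F_0(\theta)|\,d\theta,\qquad d(F,F_0)=\frac12\sum_x|p_F(x)-p_0(x)| .
\]
The first is the Wasserstein distance in the binomial model. In the Poisson model it is truncated at $T$, because $\cQ$ always contains distributions with infinite mean.

Probabilities refer to the joint law of the data and the fiducial variables, and ``with high probability'' means with probability tending to one. For an event of this kind, the fiducial probability given the data tends to one in probability. Let $\mathcal T$ be the distribution function with density $2/\{\pi(1+t^2)^2\}$, which is Student's $t_3$ distribution scaled to unit variance.

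\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{as}, let $F_0=\sum_{j=1}^r\omega_j\delta_{\theta_j}$ be fixed, with distinct atoms, positive weights, and $2r\le m$ in the binomial model. There are constants $\sigma_1,\ldots,\sigma_r>0$ such that, in probability and uniformly over $F\in\cQ\cup\{\widehat F\}$,
\begin{equation}\label{eq:t3}
\sup_{\theta\in\cS}\Big|F(\theta)-\sum_{j=1}^r\omega_j\mathcal T\Big(\frac{\theta-\theta_j}{\sigma_jn^{-1/7}}\Big)\Big|\to0,
\qquad
n^{1/7}\cW(F,F_0)\to\frac2\pi\sum_{j=1}^r\omega_j\sigma_j .
\end{equation}
There are also $c,C>0$ such that, with high probability, $cn^{-2/7}\le d(F,F_0)\le Cn^{-2/7}$ for all $F\in\cQ$. When $r=1$,
\begin{equation}\label{eq:sigma}
\sigma_1^7=\frac{2\pi\,\theta_1^4(1-\theta_1)^4}{m(m-1)^2}\quad\text{(binomial)},\qquad \sigma_1^7=2\pi\theta_1^4\quad\text{(Poisson)}.
\end{equation}
\end{theorem}

The limit in \eqref{eq:t3} is not random. The error is thus a bias shared by almost all fiducial samples, and their spread does not reveal it. For $m=20$, $\theta_1=1/2$ and $n=1000$, formula \eqref{eq:sigma} gives $\sigma_1n^{-1/7}\approx0.062$. Halving this value takes $128$ times as many observations.

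The rate is slower when atoms are close together. For $k\ge1$ put
\begin{equation}\label{eq:rates}
s_n=n^{-1/(8k-1)},\qquad h_n=s_n^{2k}=n^{-2k/(8k-1)} .
\end{equation}

\begin{theorem}\label{thm:k}
Under Assumption~\ref{as}, fix $k\ge1$, with $2k\le m$ in the binomial model.
\begin{enumerate}
\item[(i)] There is $C$ such that, for every sequence of $F_0$ with at most $k$ atoms, with high probability $\cW(F,F_0)\le Cs_n$ for all $F\in\cQ\cup\{\widehat F\}$ and $d(F,F_0)\le Ch_n$ for all $F\in\cQ$.
\item[(ii)] Fix $\theta_1\in(a,b)$ and a random variable $Y$ with exactly $k$ values, and let $F_0$ be the law of $\theta_1+s_nY$. There is $c>0$ such that, with high probability, $\cW(F,F_0)\ge cs_n$ and $d(F,F_0)\ge ch_n$ for all $F\in\cQ\cup\{\widehat F\}$.
\end{enumerate}
\end{theorem}

The marginal distribution is identifiable for every $F_0$. The next result shows that the examples in (ii) determine the worst-case exponent for estimating it.

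\begin{theorem}\label{thm:all}
Under Assumption~\ref{as}, there is $C$ such that, for every sequence of $F_0$, with high probability
\[
\sup_{F\in\cQ}d(F,F_0)\le
\begin{cases}
Cn^{-2k/(8k-1)},\quad k=\lfloor m/2\rfloor, & \text{in the binomial model},\\
Cn^{-1/4} & \text{in the Poisson model}.
\end{cases}
\]
By Theorem~\ref{thm:k}(ii), the binomial rate is attained, and the Poisson exponent $1/4$ cannot be increased.
\end{theorem}

An estimate of $F_0$ is often used as a prior. In the Poisson model the Bayes rule for the prior $F$ is $\delta_F(x)=(x+1)p_F(x+1)/p_F(x)$. Its regret under squared error is $\mathrm{Reg}(F)=\sum_xp_0(x)\{\delta_F(x)-\delta_{F_0}(x)\}^2$.

\begin{corollary}\label{cor}
In the Poisson model, with high probability and for all $F\in\cQ\cup\{\widehat F\}$, we have $\mathrm{Reg}(F)\ge cn^{-4/7}$ in the setting of Theorem~\ref{thm:fixed}, and $\mathrm{Reg}(F)\ge cn^{-4k/(8k-1)}$ in the setting of Theorem~\ref{thm:k}(ii). Here $c>0$ does not depend on $n$.
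\end{corollary}

Since $k$ is arbitrary, the worst-case regret over priors on $[a,b]$ eventually exceeds $n^{-1/2-\epsilon}$ for every $\epsilon>0$. The minimax regret is within a logarithmic factor of $n^{-1}$ \citep{PW}.

\begin{remark}
The slow rates are due to the method. Let $\widetilde F$ minimize, up to $1/n$, the total variation distance between $p_F$ and the empirical mass function. Since $\sum_x\sqrt{p_0(x)}$ is bounded, $d(\widetilde F,F_0)=O_P(n^{-1/2})$. Lemma~\ref{lem:compare} then gives the last column of Table~\ref{tab}. Like the GFD, this estimator does not use the number of atoms.
\end{remark}

\section{Discussion}\label{sec:discussion}

The root-$n$ behavior that \citet{CH} prove for rapidly growing numbers of trials does not carry over to the models considered here, even for the marginal distribution. Because our bounds hold throughout $\cQ$, no rule for interpolating between $F^L$ and $F^U$ changes the rates. Several questions remain.
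\begin{enumerate}
\item We have not treated unequal or slowly growing numbers of trials, or atoms on the boundary of $\cS$. Unequal trials and mass near zero both occur in the surgery data analyzed by \citet{CH}.
\item For Poisson data we determine the worst-case marginal rate only up to a factor $n^{o(1)}$, and we give no Wasserstein rate when $F_0$ has infinite support.
\item The bias arises from the weight that \eqref{eq:D} gives to configurations with many records. It would be useful to know whether penalizing their number gives both optimal rates and valid intervals.
\end{enumerate}

\appendix
\bigskip
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Lemmas}\label{app:lemmas}

Assumption~\ref{as} is in force, $n$ is large, and $c,C$ are positive constants that may change from line to line. For a function $\phi$ on the sample space, write $\bar\phi(\theta)=\sum_x\phi(x)g_\theta(x)$. We use three elementary facts.

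First, let $M=m$ in the binomial model and $M=\lceil\log n/\sqrt{\log\log n}\rceil$ in the Poisson model. Then $C^M=n^{o(1)}$ for each $C$, and $\sum_{x>M}g_\theta(x)\le n^{-5}$ uniformly for $\theta$ in a bounded set. The function $\beta(\theta)=\sum_{x\le M}\ell_\theta(x)$ satisfies $\beta\le\kappa$ and $\int_\cS\beta=M$.

Second, for $x$ in the sample space, fixed $l\ge0$, and $\theta$ in a bounded subset of $\cS$,
\begin{equation}\label{eq:pmf}
p_0(x)\ge c^{x+1}/x!,\qquad |\partial_\theta^lg_\theta(x)|\le C^{x+1}/x! .
\end{equation}

Third, fix a degree $N$, with $N\le m$ in the binomial model. Put $u(\theta)=\theta$ in the binomial model and $u(\theta)=1-e^{-\theta/N}$ in the Poisson model. Then:
\begin{itemize}
\item[(P)] Every polynomial in $u$ of degree at most $N$ equals $\bar\phi$ for some $\phi$ whose supremum norm is at most $C$ times the largest absolute coefficient.
\end{itemize}
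Indeed, for $l\le N$, the function $\phi(x)=\binom xl/\binom ml$ gives $\theta^l$ in the binomial model, and $\phi(x)=(1-l/N)^x$ gives $e^{-l\theta/N}$ in the Poisson model.

As in the theory of posterior contraction \citep{GGV}, we bound $Z(\cA)$ from above and $Z$ from below. Here the leading constants of the two bounds have to agree.

\begin{lemma}\label{lem:upper}
Let the set $\cA$, the function $\psi:\cS\to(0,\infty)$ and the function $\phi$ be nonrandom, with $|\phi|\le\epsilon\le1/2$. Put $\gamma=(1+\epsilon)/(1-\epsilon)$ and
\[
S=\sup_{F\in\cA}\Big\{\int\psi\,dF-n\int\bar\phi\,d(F-F_0)\Big\}.
\]
With probability at least $1-3n^{-3}$,
\[
\log Z(\cA)\le S+\gamma n\Big\{\int_\cS\frac\beta\psi+\frac12E\phi^2(X_1)\Big\}+C\big(\epsilon\sqrt{n\log n}+\log n\big).
\]
\end{lemma}

\begin{proof}
Let $z(x)=\{1-\phi(x)\}I[x\le M]$. By \eqref{eq:D} and independence,
\begin{align*}
E\Big\{D(F)\prod_iz(X_i)\Big\}
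&\le\prod_{l=1}^K\{n(1+\epsilon)\beta(t_l)\}\Big(1-\int\bar\phi\,dF\Big)^{n-K}\\
&\le\prod_{l=1}^K\{\gamma n\beta(t_l)\}\exp\Big(-n\int\bar\phi\,dF\Big).
\end{align*}
On $\cA$ the last exponent is at most $S-nE\phi(X_1)-\sum_{l=1}^K(w_{l+1}-w_l)\psi(t_l)$. Integrate each of the $K$ increments $w_{l+1}-w_l$ over $(0,\infty)$, integrate over $t_1<\cdots<t_K$, and sum over $K$. This gives
\[
E\Big\{Z(\cA)\prod_iz(X_i)\Big\}\le\exp\Big\{S-nE\phi(X_1)+\gamma n\int_\cS\frac\beta\psi\Big\}.
\]
Apply Markov's inequality at level $n^{-3}$. Outside an event of probability $n^{-4}$, all $X_i\le M$. Finally, $-\log(1-y)\le y+\gamma y^2/2$ for $|y|\le\epsilon$. By Hoeffding's inequality, outside an event of probability $n^{-3}$,
\[
-\sum_i\log\{1-\phi(X_i)\}\le nE\phi(X_1)+\tfrac12\gamma nE\phi^2(X_1)+C\epsilon\sqrt{n\log n}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Let $n^{-2/7}\le h\le n^{-1/4}$. Let $F_1$ be a nonrandom distribution on a fixed interval $[0,T']\subset\cS$ with $dF_1\ge f(\theta)\,d\theta$, where $f\ge0$. All of $h,F_1,f$ may depend on $n$. Suppose that
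\[
|p_{F_1}(x)-p_0(x)|\le \frac{hC^{x+1}}{x!},\qquad \limsup_n\frac1{h^2}\sum_x\frac{\{p_{F_1}(x)-p_0(x)\}^2}{p_0(x)}\le\chi^2 .
\]
Then, with high probability,
\[
\log Z\ge(2-\epsilon_n)\sqrt{n\kappa}\int\sqrt f-\{\chi^2/2+o(1)\}nh^2,
\]
where $\epsilon_n\to0$, and $\epsilon_n=O(h)$ in the binomial model. In particular, taking $F_1=F_0$ and $f=0$ gives $\log Z\ge-o(nh^2)$.
\end{lemma}

\begin{proof}
Divide $[0,T']$ into $B=\lceil n^{1/3}\rceil$ equal cells $I_j$. Put
\[
\mu_j=(1-B/n)F_1(I_j)+1/n,\qquad y_j=(n\kappa\mu_jT'/B)^{1/2},\qquad K_j=\lceil y_j\rceil .
\]
Then $\sum_j\mu_j=1$ and $K=\sum_jK_j=O(\sqrt n)$. Divide $(0,1)$ into consecutive intervals of lengths $\mu_j$. Let $\mathcal B$ be the set of distributions \eqref{eq:step} with $K$ records, of which $K_j$ have $t_l\in I_j$ and $w_l$ in the $j$th interval. By Stirling's formula and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:volume}
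\begin{gathered}
(n\kappa)^K\Lambda(\mathcal B)=\prod_j\big(y_j^{K_j}/K_j!\big)^2\ge \exp\Big(2\sum_jy_j-CB\log n\Big),\\
\sum_jy_j\ge(1-B/n)\sqrt{n\kappa}\int\sqrt f .
\end{gathered}
\end{equation}

Since every $K_j\ge1$, the quantile function of $F\in\mathcal B$ maps the $j$th interval into $I_{j-1}\cup I_j$, where $I_0=\emptyset$. Hence $\int|F-F_1|=O(n^{-1/3})=o(h)$. By \eqref{eq:pmf}, the function $z=p_F/p_0-1$ satisfies
\[
|z(x)|\le hC^{x+1},\qquad \sum_xp_0(x)z^2(x)\le\{\chi^2+o(1)\}h^2,
\]
uniformly on $\mathcal B$. In particular, $\max_{x\le M}|z(x)|\to0$. Also $|\sum_{x\le M}p_0(x)z(x)|\le n^{-5}$.

Let $N_x=\#\{i:X_i=x\}$. With high probability all $X_i\le M$ and, by Markov's inequality, $\sum_{x\le M}\{N_x-np_0(x)\}^2/\{np_0(x)\}\le\log^2n$. On this event, for all $F\in\mathcal B$,
\[
\sum_i\log\frac{p_F(X_i)}{p_0(X_i)}\ge n\sum_{x\le M}p_0(x)\log\{1+z(x)\}-Ch\sqrt n\log n\ge-\{\chi^2/2+o(1)\}nh^2 .
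\]
Choosing the indices in \eqref{eq:D} one at a time gives
\[
D(F)\ge\prod_i\frac{p_F(X_i)}{p_0(X_i)}\ \prod_{l=1}^K\sum_x\frac{(N_x-K)_+}{p_F(x)}\,\ell_{t_l}(x).
\]
For each fixed $x$ we have $(N_x-K)/p_F(x)=n\{1+O(h)\}$, and the series $\sum_x\ell_t(x)=\kappa$ converges uniformly on $[0,T']$. So each of the $K$ sums is at least $n\kappa e^{-\epsilon_n'}$, where $\epsilon_n'\to0$, and $\epsilon_n'=O(h)$ in the binomial model. Now integrate over $\mathcal B$ and use \eqref{eq:volume}, $K\le B+\sum_jy_j$, and $B\log n=o(nh^2)$.
\end{proof}

\begin{lemma}\label{lem:gap}
With high probability, $\int_0^T(F^U-F^L)\le n^{-1/3}$, and $d(F,F_0)\le d(F^U,F_0)+n^{-1/3}$ for all $F\in\cQ$.
\end{lemma}

\begin{proof}
Put $\Delta=F^U-F^L$ and $v(\theta)=1-g_\theta(0)$. With high probability there are $N_0\ge cn$ observations with $X_i=0$. None of them is a record, and they have $v(R_i)=1-U_i^\star$. By \eqref{eq:nonrecord}, given the data and the records, their points $(v(R_i),W_i^\star)$ are independent and uniform on
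\[
\Omega=\{(y,w)\in(0,1)^2:w<F^U(v^{-1}(y))\}.
\]

Let $\eta=n^{-1/2}\log n$. The points $(y,w)\in\Omega$ with $(y-\eta,w+\eta)\notin\Omega$ have area at most $2\eta$, since on each line of slope $-1$ they form a segment of horizontal length at most $\eta$. For any other point of $\Omega$, the square $[y-\eta,y]\times[w,w+\eta]$ lies in $\Omega$. If this square contains one of the $N_0$ points, then $w\le F^L(v^{-1}(y))$. The conditional expectation of $\int\Delta\,dv$ is therefore at most $2\eta+e^{-N_0\eta^2}$. Hence $\int\Delta\,dv\le n^{-1/2}\log^2n$ with high probability.

In the binomial model $dv=m(1-\theta)^{m-1}d\theta$. The construction is symmetric under $(x,\theta,u,w)\mapsto(m-x,1-\theta,1-u,1-w)$, so the same bound holds with weight $m\theta^{m-1}$. Thus $\int_0^1\Delta\le Cn^{-1/2}\log^2n$. In the Poisson model $dv=e^{-\theta}d\theta$. The first assertion follows in both models.

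Since $\partial_\theta g_\theta(x)=\ell_\theta(x)-\ell_\theta(x+1)$, integration by parts gives, for $F\in\cQ$,
\[
\sum_{x\le M}|p_F(x)-p_{F^U}(x)|\le2\int_\cS\Delta(\theta)\sum_{x\le M+1}\ell_\theta(x)\,d\theta .
\]
In the binomial model this is at most $2m\int_0^1\Delta$. In the Poisson model the inner sum equals $G(M,\theta)\le10^Me^{-0.9\theta}$. By H\"older's inequality, the right side is then at most $C10^M(\int\Delta\,dv)^{0.8}\le n^{-0.4+o(1)}$. To finish, use $d(F,F_0)\le\sum_{x\le M}\{p_0(x)-p_F(x)\}_++n^{-5}$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $n^{-2/7}\le h\le n^{-1/4}$ and $A=nh^2$. Suppose that nonrandom functions $\psi=\psi_n>0$ and a constant $C_0$ satisfy
\begin{enumerate}
\item[(a)] $\int\psi\,d(F-F_0)\le C_0nh\,d(F,F_0)$ for all $F$;
\item[(b)] $n\int_\cS\beta/\psi\le C_0\sqrt n$;
\item[(c)] $\log Z\ge\int\psi\,dF_0+n\int_\cS\beta/\psi-C_0A$ with high probability.
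\end{enumerate}
Then $\sup_{F\in\cQ}d(F,F_0)\le Ch$ with high probability, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
For $B\subset\{0,\ldots,M\}$, let $\cA_B$ be the set where $d(F,F_0)>C_1h$ and $p_0(B)-p_F(B)\ge d(F,F_0)/2$. These $2^{M+1}=n^{o(1)}$ sets cover $\{d(F,F_0)>C_1h\}$. Apply Lemma~\ref{lem:upper} to each, with $\phi(x)=-2(C_0+1)hI[x\in B]$. By (a), $S\le\int\psi\,dF_0-C_1A$. By (b), $(\gamma-1)n\int\beta/\psi=O(h\sqrt n)=o(A)$. Then (c) gives $\log\{Z(\cA_B)/Z\}\le-(C_1-C_2)A$ for all $B$ with high probability, where $C_2$ depends only on $C_0$. Take $C_1=C_2+1$, sum over $B$, and apply Lemma~\ref{lem:gap}.
\end{proof}

We will use the following choice of $\psi$ several times. With $s=s_n$ and $h=h_n$ as in \eqref{eq:rates}, we have $A=nh^2=\sqrt{ns}$. Let $\rho(\theta)$ be the smaller of $1$ and the distance from $\theta$ to a set of boundedly many real points. Suppose that $|\phi|\le C$ and $\bar\phi\ge c\rho^{2k}$ on $\cS$. Then $\psi=A+nh\bar\phi$ satisfies (a), and it satisfies (b) because
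\begin{equation}\label{eq:psi}
n\int_\cS\frac\beta\psi\le\frac nA\int_\cS\frac{\beta}{1+c(\rho/s)^{2k}}\le\frac{Cn}A(s+Mh)\le CA .
\end{equation}

The last lemma is a pointwise form of the moment comparison of \citet{WY}, proved by their interpolation method.

\begin{lemma}\label{lem:compare}
Let $F_0$ have at most $k$ atoms, with $2k\le m$ in the binomial model. Let $\rho(\theta)$ be the smaller of $1$ and the distance from $\theta$ to the atoms. For every distribution $F$ on $\cS$,
\[
|F(\theta)-F_0(\theta)|\le C\rho(\theta)^{-2k}d(F,F_0),\qquad \cW(F,F_0)\le Cd(F,F_0)^{1/(2k)} .
\]
If $F_0$ is fixed, both bounds hold with $2$ in place of $2k$ and with $C$ depending on $F_0$.
\end{lemma}

\begin{proof}
Work in the variable $u\in[0,1]$, with $N=2k$. List the atoms as $u_1,\ldots,u_k$, with repetitions if necessary, and put $V=\prod_j(u-u_j)^2$. By (P), $\int V\,dF\le Cd(F,F_0)$.

Write $\rho=\rho(\theta)$. The indicator of $[0,u(\theta)]$ lies between two smooth functions that agree with it at the atoms and whose $l$th derivatives are $O(\rho^{-l})$. Let $v$ be either function, and let $P$ be its Hermite interpolant of degree less than $2k$ at the nodes $u_1,u_1,\ldots,u_k,u_k$. By Newton's formula, $P$ has coefficients $O(\rho^{-2k})$ and $|v-P|\le C\rho^{-2k}V$. By (P), $|\int v\,d(F-F_0)|\le C\rho^{-2k}d(F,F_0)$, which proves the pointwise bound.

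If $F_0$ is fixed, take $k$ to be its number of atoms and $v$ to be the indicator itself. Only finitely many polynomials $P$ occur, and $V$ is at least a constant times the squared distance from $u$ to the atoms. Hence $|v-P|\le C\rho^{-2}V$, and the same argument applies. The bounds on $\cW$ follow by integration, using $|F-F_0|\le1$ near the atoms.
\end{proof}

\section{The limit shape}\label{app:shape}

The next proposition covers $r$ separated atoms ($k=1$) and one cluster of $k$ atoms ($r=1$). Throughout this section $s=s_n$, $h=h_n$ and $A=nh^2=\sqrt{ns}$.

\begin{proposition}\label{prop}
Let $\min(r,k)=1$, with $2rk\le m$ in the binomial model. Fix $\theta_1<\cdots<\theta_r$, positive weights $\omega_j$ with sum one, and distributions $H_j$ on $\mathbb R$ with exactly $k$ atoms each. Suppose that $F_0(\theta)=\sum_j\omega_jH_j\{(\theta-\theta_j)/s\}$ satisfies Assumption~\ref{as}. Then there are strictly positive polynomials $q_j$ of degree $2k$ such that $f_j=\kappa/q_j^2$ satisfies
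\begin{equation}\label{eq:moments}
\int t^lf_j(t)\,dt=\omega_j\int t^l\,dH_j(t),\qquad 0\le l<2k,
\end{equation}
and, in probability and uniformly over $F\in\cQ\cup\{\widehat F\}$,
\[
\sup_{\theta\in\cS}\Big|F(\theta)-\sum_j\int_{-\infty}^{(\theta-\theta_j)/s}f_j(t)\,dt\Big|\to0 .
\]
\end{proposition}

\begin{proof}
We find the $q_j$ from a convex problem, in the manner of the duality theory for entropy maximization \citep{BL}. Its value gives matching bounds in Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\medskip\noindent\emph{Step 1: the convex problem.}
Let $p_*=\sum_j\omega_jg_{\theta_j}$. Norms and inner products are those of $L^2(p_*)$. Put $e_\theta=g_\theta/p_*$, so that $\bar\phi(\theta)=\langle\phi,e_\theta\rangle$. By \eqref{eq:pmf}, $\theta\mapsto e_\theta$ is a smooth map into $L^2(p_*)$. Let $e_{j,l}$ be its $l$th Taylor coefficient at $\theta_j$, and define
\[
\cK=\{\phi:\ \bar\phi\ge0\text{ on }\cS,\ \langle\phi,e_{j,l}\rangle=0\text{ for }j\le r,\ 0\le l<2k\},\qquad c_j(\phi)=\langle\phi,e_{j,2k}\rangle .
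\]
The set $\cK$ is a closed convex cone. By (P) with $N=2rk$, it contains a bounded $\phi_0$ with $\bar\phi_0=\prod_j\{u-u(\theta_j)\}^{2k}$, and $c_j(\phi_0)>0$ for all $j$. Minimize
\[
J=\frac12\|\phi\|^2+\sum_j\Big\{\omega_j\int q_j\,dH_j+\kappa\int_{\mathbb R}\frac{dt}{q_j(t)}\Big\}
\]
over $\phi\in\cK$ and nonnegative polynomials $q_j$ of degree at most $2k$ whose coefficient of $t^{2k}$ is $c_j(\phi)$.

The value is finite at $\phi_0$ with $q_j=c_j(\phi_0)(1+t^{2k})$. A nonnegative polynomial of degree less than $2k$ that vanishes at the $k$ atoms of $H_j$ is zero. By compactness, the coefficients of $q_j$ are therefore bounded by $C\{c_j(\phi)+\int q_j\,dH_j\}$. So minimizing sequences are bounded, and weak compactness and Fatou's lemma give a minimizer. Denote it by $(\phi,q_1,\ldots,q_r)$ and its value by $J_*$. No $q_j$ has a real zero, since $\int1/q_j<\infty$.

We claim that $c_j(\phi)>0$. If $k=1$, then $c_j(\phi)=0$ would make $q_j$ constant and $J_*$ infinite. If $r=1$ and $c_1(\phi)=0$, then $\phi=0$ by minimality. Let $V_1$ be the monic polynomial of degree $2k$ with double zeros at the atoms of $H_1$. Passing to $(\epsilon\phi_0,\,q_1+\epsilon c_1(\phi_0)V_1)$ raises the first term of $J$ by $O(\epsilon^2)$, leaves the second unchanged, and lowers the third by at least $c\epsilon$. This contradicts minimality.

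Hence $q_j\ge c(1+t^{2k})$, and we may differentiate $J$ in all coefficients of $q_j$. The lower coefficients give \eqref{eq:moments}. Put $v_j=\int t^{2k}f_j-\omega_j\int t^{2k}dH_j$. Moving $\phi$ in a direction $\phi'\in\cK$, and $q_j$ in the direction $c_j(\phi')t^{2k}$, gives
\begin{equation}\label{eq:foc}
\Big\langle\phi-\sum_jv_je_{j,2k},\,\phi'\Big\rangle\ge0\quad(\phi'\in\cK),\qquad \|\phi\|^2=\sum_jv_jc_j(\phi).
\end{equation}
The equality holds because both $\phi$ and $-\phi$ are admissible directions. Now $\int q_jf_j=\kappa\int1/q_j=\sqrt\kappa\int\sqrt{f_j}$, and $\omega_j\int q_j\,dH_j=\int q_jf_j-v_jc_j(\phi)$. Therefore
\begin{equation}\label{eq:value}
J_*=2\sqrt\kappa\sum_j\int\sqrt{f_j}-\frac12\|\phi\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound for $Z$.}
Fix a small $\eta>0$. Below, the constant in any term $C\eta$ or $O(\eta)$ does not depend on $\eta$. By \eqref{eq:foc} and the bipolar theorem, $\phi-\sum_jv_je_{j,2k}$ lies in the closed convex cone generated by the $e_\theta$ and the $\pm e_{j,l}$, $l<2k$. So there are real $\alpha_{jl}$ and a finitely supported measure $\nu\ge0$ on $\cS$ such that
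\[
\phi_1=\sum_jv_je_{j,2k}+\sum_j\sum_{l<2k}\alpha_{jl}e_{j,l}+\int e_\theta\,d\nu(\theta)
\]
satisfies $\|\phi_1-\phi\|\le\eta$. We have $1=\sum_j\omega_je_{j,0}$ and $\langle\phi,1\rangle=0$. By changing the $\alpha_{j0}$ we may thus assume that $\langle\phi_1,1\rangle=0$, that is, $\sum_j\alpha_{j0}+\nu(\cS)=0$.

Choose bounded functions $\zeta_l$ supported on $[-1,1]$ with $\int t^i\zeta_l=I[i=l]$ for $0\le i,l\le2k$. Choose $\delta>0$ so that the intervals $[\theta_j-\delta,\theta_j+\delta]$ are disjoint and lie in $\cS$. For large $n$ the functions
\[
f_{jn}(t)=f_j(t)I[|t|\le\delta/s]+\sum_{l<2k}\alpha_{jl}s^{2k-l}\zeta_l(t)
\]
are nonnegative. Put $f(\theta)=\sum_js^{-1}f_{jn}\{(\theta-\theta_j)/s\}$. Since $f_j=O(t^{-4k})$, the measure $f\,d\theta+h\nu$ falls short of unit mass by $O(s^{4k-1})=o(h)$. Put the missing mass at $\theta_1$ and call the resulting distribution $F_1$.

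Compare the $j$th term of $f$ with the $j$th term of $F_0$. Their $l$th moments about $\theta_j$ differ by $h\alpha_{jl}+o(h)$ for $l<2k$, and by $hv_j+o(h)$ for $l=2k$. Their absolute moments of order $2k+1$ are $o(h)$. Taylor's theorem and \eqref{eq:pmf} give
\[
|p_{F_1}(x)-p_0(x)-h\phi_1(x)p_*(x)|\le o(h)\,C^{x+1}/x! .
\]
By dominated convergence, Lemma~\ref{lem:lower} applies with $\chi=\|\phi_1\|$. Also $\int\sqrt f=\sqrt s\,\{\sum_j\int\sqrt{f_j}+o(1)\}$. By \eqref{eq:value}, with high probability,
\begin{equation}\label{eq:Zlow}
\log Z\ge A(J_*-C\eta).
\end{equation}

\medskip\noindent\emph{Step 3: a bounded approximation to $\phi$.}
We construct a bounded $\phi_2\in\cK$ with $\|\phi_2-\phi\|\le C\eta$ and $\bar\phi_2\ge\eta\bar\phi_0$.

There is a bounded $\varphi$ with $\|\varphi-\phi\|\le\eta$ and $\bar\varphi\ge-\eta$ on $\cS$. In the binomial model take $\varphi=\phi$. In the Poisson model take $\varphi=\phi I[x\le M_1]+\phi_+I[M_1<x\le M_2]$, with $M_1$ so large that $\|\phi I[x>M_1]\|\le\eta$. The negative part of $\bar\varphi$ is continuous, vanishes at infinity, and decreases pointwise to zero as $M_2\to\infty$. By Dini's theorem it is at most $\eta$ for large $M_2$.

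The derivatives of $\bar\varphi$ of order less than $2k$ at the $\theta_j$ are $O(\eta)$. By Hermite interpolation and (P), we can make them vanish by changing $\varphi$ by $O(\eta)$ in supremum norm. After this change, $\bar\varphi\ge-C\eta$ on $\cS$. Near $\theta_j$, Taylor's theorem gives $\bar\varphi\ge\bar\varphi-\bar\phi\ge-C\eta(\theta-\theta_j)^{2k}$. Hence $\bar\varphi\ge-C_1\eta\bar\phi_0$ on $\cS$, and $\phi_2=\varphi+(C_1+1)\eta\phi_0$ has the required properties.

\medskip\noindent\emph{Step 4: an upper bound.}
Write $q_j(t)=\sum_lq_{jl}t^l$. By Hermite interpolation again, change $\phi_2$ by $O(s)$ in supremum norm to a function $\phi_3$ with $\langle\phi_3,e_{j,l}\rangle=s^{2k-l}q_{jl}$ for all $j$ and $l<2k$. Put $P=\bar\phi_3/h$. For bounded $|st|$, Taylor's theorem gives
\[
P(\theta_j+st)=\sum_{l<2k}q_{jl}t^l+t^{2k}\{c_j(\phi_2)+O(s+|st|)\}.
\]
So there are $\delta',c'>0$, depending on $\eta$, such that for large $n$
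\begin{equation}\label{eq:P}
\begin{aligned}
|P(\theta_j+st)-q_j(t)|&\le C\eta\,q_j(t)&&\text{if }|st|\le\delta',\\
P(\theta)&\ge c'/h&&\text{if }\textstyle\min_j|\theta-\theta_j|>\delta' .
\end{aligned}
\end{equation}

Fix $j$, a bounded interval $B$, and $\epsilon,y\in(0,1)$. Let $\cA$ be the set of $F$ that give $\theta_j+sB$ mass at most $\int_Bf_j-\epsilon$. Apply Lemma~\ref{lem:upper} with the function $h\phi_3$ and with $\psi(\theta)=A\{P(\theta)+yI[\theta\in\theta_j+sB]\}$. Since $nh\bar\phi_3=AP$,
\[
\frac SA\le y\Big(\int_Bf_j-\epsilon\Big)+\sum_i\omega_i\int q_i\,dH_i+C\eta .
\]
By \eqref{eq:P}, $ns=A^2$ and $Mh=o(s)$,
\begin{align*}
\frac nA\int_\cS\frac\beta\psi
&\le\kappa\sum_i\int\frac1{q_i}-\kappa\int_B\Big(\frac1{q_j}-\frac1{q_j+y}\Big)+C\eta+o(1)\\
&\le\kappa\sum_i\int\frac1{q_i}-y\int_Bf_j+Cy^2+C\eta+o(1).
\end{align*}
Finally, $nh^2E\phi_3^2(X_1)/A\to\|\phi_2\|^2\le\|\phi\|^2+C\eta$, while $\gamma\to1$ and the remainder in Lemma~\ref{lem:upper} is $o(A)$. Adding these bounds gives, with high probability,
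\[
\log Z(\cA)\le A(J_*-y\epsilon+Cy^2+C\eta).
\]
Choose $y$ small and then $\eta$ small. Comparison with \eqref{eq:Zlow} shows that $Z(\cA)/Z\le e^{-cA}$ with high probability.

\medskip\noindent\emph{Step 5: conclusion.}
We have shown that $F^U$ gives each interval $\theta_j+sB$ mass at least $\int_Bf_j-o_P(1)$. Since $\sum_j\int f_j=1$, for every $j$ and $t$
\[
F^U(\theta_j+st)\to\sum_{i<j}\omega_i+\int_{-\infty}^tf_j
\]
in probability. The function $F^L$ has the same limits, because Lemma~\ref{lem:gap} gives, for each $\epsilon>0$,
\[
F^U(\theta_j+st)\ge F^L(\theta_j+st)\ge F^U(\theta_j+st-s\epsilon)-n^{-1/3}/(s\epsilon).
\]
The limiting values are dense in $[0,1]$, so monotonicity gives uniform convergence of both bounds, and hence of every $F\in\cQ$. A nonrandom band that contains both bounds with fiducial probability above $1/2$ also contains $\widehat F$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:k}}

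\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $k=1$, so that $s=n^{-1/7}$ and $h=n^{-2/7}$. Apply Proposition~\ref{prop} with $H_j=\delta_0$. Each $q_j$ is a positive quadratic, and by \eqref{eq:moments} $f_j$ has mass $\omega_j$ and mean zero. Thus, with $c_j=c_j(\phi)$ and some $\sigma_j>0$,
\[
f_j(t)=\frac{\kappa}{c_j^2(t^2+\sigma_j^2)^2}=\frac{2\omega_j\sigma_j^3}{\pi(t^2+\sigma_j^2)^2}.
\]
This proves the first limit in \eqref{eq:t3}.

Let $\rho$ be as in Lemma~\ref{lem:compare}. Since the atoms are fixed, $\bar\phi_0=\prod_j\{u-u(\theta_j)\}^2\ge c\rho^2$. The function $\psi=A+nh\bar\phi_0$ has $\int\psi\,dF_0=A$. By \eqref{eq:psi} and the last assertion of Lemma~\ref{lem:lower}, it satisfies the conditions of Lemma~\ref{lem:rate}. Hence $d(F,F_0)\le Ch$ on $\cQ$ with high probability.

Lemma~\ref{lem:compare} now gives $|F(\theta)-F_0(\theta)|\le C\{s/\rho(\theta)\}^2$ on $\cQ$. For $\theta<T$, the values $F^L(\theta)$ and $F^U(\theta)$ are attained by elements of $\cQ$, so this bound passes to $\widehat F$. After the substitution $\theta=\theta_j+st$ around each atom, it provides the integrable envelope $\min(1,Ct^{-2})$. Since $\int|t|\,d\mathcal T(t)=2/\pi$, the second limit in \eqref{eq:t3} follows from the first. Lemma~\ref{lem:compare} also gives $d(F,F_0)\ge c\,\cW(F,F_0)^2$, which is the lower bound on $d$.

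Now let $r=1$. Then $\langle e_\theta,e_{\theta'}\rangle$ equals
\[
\Big\{1+\frac{(\theta-\theta_1)(\theta'-\theta_1)}{\theta_1(1-\theta_1)}\Big\}^m\qquad\text{or}\qquad\exp\Big\{\frac{(\theta-\theta_1)(\theta'-\theta_1)}{\theta_1}\Big\}
\]
in the binomial and Poisson models, respectively. So $\langle e_{1,2},e_\theta\rangle=(\theta-\theta_1)^2/\tau$, where $\tau=\theta_1^2(1-\theta_1)^2/\binom m2$ or $\tau=2\theta_1^2$. In particular $e_{1,2}\in\cK$ and $\|e_{1,2}\|^2=1/\tau$. The function of least norm with a given value of $c_1$ is $c_1\tau e_{1,2}$, so this is the minimizer $\phi$. Since $v_1=\sigma_1^2$, the equality in \eqref{eq:foc} reads $c_1\tau=\sigma_1^2$. Together with $\kappa/c_1^2=2\sigma_1^3/\pi$, this gives $\sigma_1^7=\pi\kappa\tau^2/2$, which is \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
(i) The polynomial $V$ in the proof of Lemma~\ref{lem:compare} has bounded coefficients, vanishes at the atoms of $F_0$, and satisfies $V\ge c\rho^{2k}$. By (P), \eqref{eq:psi} and Lemma~\ref{lem:lower}, Lemma~\ref{lem:rate} applies to $\psi=A+nhV$, with constants that do not depend on $F_0$. This gives the bound on $d$. By Lemma~\ref{lem:compare}, $|F-F_0|\le\min\{1,C(s/\rho)^{2k}\}$ for $F\in\cQ$, and as above the same holds for $\widehat F$ on $[0,T)$. Integration gives the bound on $\cW$.

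(ii) Apply Proposition~\ref{prop} with $r=1$ and $H_1$ the law of $Y$. The limit of $F(\theta_1+st)$ is strictly less than one for every $t$, whereas $F_0(\theta_1+st)=1$ for $t\ge\max Y$. Integrating over $\max Y\le t\le\max Y+1$ gives $\cW(F,F_0)\ge cs$. By Lemma~\ref{lem:compare}, $d(F,F_0)\ge cs^{2k}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}

\begin{proof}
\emph{Poisson model.} Take $h=n^{-1/4}$, so that $A=\sqrt n$. Let $\phi(x)=\min(x,M)^2$ and $\psi=\sqrt n(1+\bar\phi)$. Condition (a) of Lemma~\ref{lem:rate} holds because $\sqrt nM^2\le nh$. Since $\bar\phi(\theta)\ge c\min(\theta,M)^2$, we have $\int\beta/(1+\bar\phi)\le C+CM^{-2}\int\beta\le C$, which gives (b). Also $\int\psi\,dF_0\le CA$, so (c) follows from the last assertion of Lemma~\ref{lem:lower}.

\medskip\noindent\emph{Binomial model.} Let $k=\lfloor m/2\rfloor$ and $h=h_n$. Let $F_2$ be the mixture of $F_0$ and the uniform distribution on $[0,1]$, with weights $1-1/n$ and $1/n$. Minimize
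\[
\int q\,dF_2+\kappa\int_0^1\frac{d\theta}{q(\theta)}
\]
over polynomials $q$ of degree at most $m$ that are nonnegative on $[0,1]$. The uniform component bounds minimizing sequences, so a minimizer $q$ exists. It has no zero in $[0,1]$, since the second integral is finite.

Differentiating in the coefficients shows that $f=\kappa/q^2$ has the same moments of orders $0,\ldots,m$ as $F_2$. Thus $f$ is a probability density whose marginal is $p_{F_2}$. Both terms of the objective equal $J/2$, where $J=2\sqrt\kappa\int\sqrt f\le2\sqrt\kappa$. Apply Lemma~\ref{lem:lower} to the distribution with density $f$, with $\chi=0$. Since $h\sqrt n=o(A)$, with high probability
\begin{equation}\label{eq:bin}
\log Z\ge\sqrt nJ-o(A).
\end{equation}
Note also that $\int q\,dF_0\le(1-1/n)^{-1}J/2$. Let $\|q\|_\infty$ be the maximum of $q$ on $[0,1]$.

If $\|q\|_\infty\le h\sqrt n$, take $\psi=\sqrt n\,q$. Then (a) follows from (P). Since $n\int\beta/\psi=\sqrt nJ/2$, condition (b) holds, and (c) follows from \eqref{eq:bin}.

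If $\|q\|_\infty>h\sqrt n$, put $Q=q/\|q\|_\infty$ and $\psi=A+nhQ$. Then $\int\psi\,dF_0\le A+\sqrt n\int q\,dF_0\le A+\sqrt nJ$. Let $z_i$ be the complex zeros of $Q$, and let $\rho$ be the smaller of $1$ and the distance to their real parts. By (P), \eqref{eq:psi} and \eqref{eq:bin}, all three conditions hold once we show that $Q\ge c\rho^{2k}$ on $[0,1]$.

On $[0,1]$, $Q$ is a constant multiple of $\prod_i|\theta-z_i|/(1+|z_i|)$. Each factor is at most one and $\max Q=1$, so the constant is at least one. Therefore
\[
Q(\theta)\ge3^{-m}\prod_i\min(1,|\theta-z_i|).
\]
This proves the claim if $Q$ has degree at most $2k$.

Suppose that its degree is $m=2k+1$. We have $\min_{[a,b]}Q\le\int Q\,dF_0\le J/(h\sqrt n)\to0$. Hence there is $\delta>0$, depending only on $a,b,m$, such that for large $n$ no point of $[0,1]$ is within $\delta$ of all $m$ zeros. Otherwise a sequence of such polynomials would converge to a nonzero multiple of $(\theta-z)^m$ that is nonnegative on $[0,1]$ and has $z\in[a,b]$, which is impossible for odd $m$. So at each $\theta$ one factor of the last product is at least $\min(1,\delta)$, and again $Q\ge c\rho^{2k}$. Lemma~\ref{lem:rate} completes the proof.
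\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $h=h_n$, with $k=1$ in the setting of Theorem~\ref{thm:fixed}. Put $V(\theta)=e^{-\theta}\prod_\vartheta(\theta-\vartheta)^2$, the product being over the atoms of $F_0$. Then $V(\theta)=\sum_{x\le N}\alpha_xg_\theta(x)$ with $N$ fixed and the $\alpha_x$ bounded, and $\sum_x\alpha_xp_0(x)=0$.

Let $B$ be a closed interval of length one that contains no atom of $H_1$. We have $V\ge ch$ on $\theta_1+sB$. By Proposition~\ref{prop}, with high probability $\int V\,dF\ge ch$ for all $F\in\cQ\cup\{\widehat F\}$.

Put $\varrho=\mathrm{Reg}(F)^{1/2}$; we may assume that $\varrho\le1$. By \eqref{eq:pmf}, $|\delta_F(x)-\delta_{F_0}(x)|\le C\varrho$ for $x<N$. So for $x\le N$,
\[
\frac{p_F(x)}{p_F(0)}=\prod_{y<x}\frac{\delta_F(y)}{y+1}=\frac{p_0(x)}{p_0(0)}+O(\varrho).
\]
Hence $\int V\,dF=\sum_x\alpha_xp_F(x)\le C\varrho$, and $\mathrm{Reg}(F)\ge ch^2$.
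\end{proof}

\begin{thebibliography}{99}

\bibitem[Ascolani(2026)]{Ascolani}
Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

\bibitem[Borwein and Lewis(1991)]{BL}
Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. \emph{SIAM Journal on Control and Optimization}, 29, 325--338.

\bibitem[Cui and Hannig(2020)]{CH}
Cui, Y. and Hannig, J. (2020). A fiducial approach to nonparametric deconvolution problem: discrete case. arXiv:2006.05381.

\bibitem[Deuschel and Zeitouni(1995)]{DZ}
Deuschel, J.-D. and Zeitouni, O. (1995). Limiting curves for i.i.d.\ records. \emph{Annals of Probability}, 23, 852--878.

\bibitem[Efron(2016)]{Efron}
Efron, B. (2016). Empirical Bayes deconvolution estimates. \emph{Biometrika}, 103, 1--20.

\bibitem[Ghosal et~al.(2000)]{GGV}
Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

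\bibitem[Hannig(2009)]{Hannig}
Hannig, J. (2009). On generalized fiducial inference. \emph{Statistica Sinica}, 19, 491--544.

\bibitem[Heinrich and Kahn(2018)]{HK}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46, 2844--2870.

\bibitem[Karlin and Studden(1966)]{KS}
Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.

\bibitem[Loots(2026)]{Loots}
Loots, M. T. (2026). Linear extensions of interval orders: exact counting, a limit theorem and complexity. arXiv:2612.36748.

\bibitem[Nicolay(2026)]{Nicolay}
Nicolay, S. (2026). Linear extensions of random interval orders. arXiv:2612.26078.

\bibitem[Polyanskiy and Wu(2021)]{PW}
Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

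\bibitem[Wu and Yang(2020)]{WY}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 1981--2007.

\bibitem[Zhang and Volgushev(2026)]{ZV}
Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

\end{thebibliography}

\end{document}
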